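# The Squared Exponent: The Worst-Case Cost of Unknown Active Treatments in Gaussian Synthetic-IV Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much accuracy is lost when a nonlinear causal response is estimated with synthetic instruments and the active treatments are unknown. We study a Gaussian factor model of fixed dimension with $p$ treatments, $q$ factors, loadings in general position, and sparsity budget $s\ge2$, where $p\ge\max\{2q+1,q+2s\}$. The response satisfies a Hermite tail bound and a source condition of known order $\beta$ on its active set. When that set is given, the moment equation is Hölder stable with exponent $\theta=\beta/(1+\beta)$. When it is not, we determine the optimal exponent for every such design. It is given by a plurisubharmonic envelope, is always strictly below $\theta$, and is never below $\theta^2$. For bounded outcomes, we give an estimator with estimated instruments whose squared error is at most $n^{-\theta^2}$ up to logarithms, with no curvature assumption. For every $\varepsilon>0$, there is an open set of designs on which no estimator improves uniformly on $n^{-\theta^2-\varepsilon}$, even with only two candidate sets. Thus, in the worst case over designs, not knowing the active treatments squares the minimax exponent.

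## 1 Introduction

When several treatments share unobserved causes, their joint distribution can supply instruments. Tang et al. (2026) project the treatments away from their factor loadings and use the resulting *synthetic instruments* to estimate sparse effects. Anonymous (2027), which we call the SNS paper after its Sparse Neural SIV estimator, extends this idea to a nonparametric response of an unknown subset of the treatments.

Each candidate subset defines its own nonparametric instrumental variable (NPIV) problem (Newey & Powell, 2003). The SNS paper imposes a source condition of order $\beta$ on the problem for the true subset. Its bound on the squared error is at best $n^{-\nu/(\nu+2)}$, with $\nu=\min\{\beta,2\}$. To compare functions on different subsets, it also assumes an inequality called restricted regularized curvature. This leaves open what can be achieved from the source condition without that inequality.

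One might expect the unknown subset to be harmless. In regression, choosing among a fixed number of estimators adds $O(1/n)$ to the risk (Tsybakov, 2003). For one operator, a source condition turns a moment error $\delta$ into a structural error of at most order $\delta^\theta$, where $\theta=\beta/(1+\beta)$ (Engl et al., 1996). Minimax NPIV rates are studied by Chen & Reiss (2011) and Meunier et al. (2024). Bennett et al. (2023) attain the exponent $\theta$ for $\beta\le1$. Li et al. (2024) select among function classes at the oracle rate, and Tan & Syrgkanis (2026) adapt to $\beta$. In these results, regularity is measured on a fixed set of regressors. Here the operator in the source condition changes with the subset, so the parameter space is a union of source sets.

Cai & Low (2004) show that, for linear functionals in white noise, the risk over a finite union of convex sets is governed by the modulus of continuity of the union. They note that it can exceed the risk over each member. We determine the Hölder exponent of the corresponding $L_2$ modulus for synthetic instruments. The answer is that the inverse problem can amplify an error twice, and no more than twice.

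For the Gaussian designs and response classes of Section 2, we obtain three results.

1. **Stability.** We identify the optimal Hölder exponent $\gamma$ of every design and prove $\theta^2\le\gamma<\theta$.
2. **Estimation.** With bounded outcomes and estimated instruments, we attain squared error $n^{-\gamma}$ and recover the support at squared separation $n^{-\theta}$, both up to logarithms and without restricted curvature.
3. **Lower bounds.** The exponents $\theta^2$ for estimation and $\theta$ for support recovery are optimal in the worst case over designs. For $\beta<1+\sqrt2$, there are designs on which no estimator attains the rate $n^{-\nu/(\nu+2)}$ uniformly.

## 2 Problem Setup and Preliminaries

### 2.1 Factor model and synthetic instruments

We observe $n$ independent copies of $(X,Y)$ from the model of the SNS paper:

$$X=\Lambda U+\epsilon,\qquad Y=h_0(X)+u_0,\qquad E(u_0\mid\epsilon)=0. \tag{1}$$

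The instrument is $Z=B_\perp^TX$, where the columns of $B_\perp$ form a basis of $\operatorname{col}(\Lambda)^\perp$. Put $Th=E\{h(X)\mid Z\}$, so that $Th_0=E(Y\mid Z)$. Let $T_S$ be the restriction of $T$ to functions of $X_S$.

**Assumption 1 (Regular Gaussian design).** The vectors $U\sim N(0,I_q)$ and $\epsilon\sim N(0,D)$ are independent, and $D$ is positive diagonal. Every $q$ rows of $\Lambda\in\mathbb R^{p\times q}$ are linearly independent. Moreover, $q\ge1$, $s\ge2$, and $p\ge\max\{2q+1,q+2s\}$.

We call $(\Lambda,D)$ the *design*. The rank condition holds on an open set of full measure. Constants $C$ may change between displays and depend on the design, $s$, and $\beta$.

Let $V_S$ be the span of $\{X_j:j\in S\}$, with the covariance inner product and norm $|\cdot|$. We have $T(a^TX)=0$ exactly when $Da\in\operatorname{col}(\Lambda)$. A nonzero vector in that space has at most $q-1$ zero entries, so

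$$T\text{ is injective on }V_S\text{ whenever }|S|\le p-q. \tag{2}$$

For these sets, define the self-adjoint map $A_S$ on $V_S$ by $\langle v,A_Sv\rangle=|Tv|^2$. Its eigenvalues lie in $(0,1]$ and are the squared canonical correlations of $X_S$ and $Z$.

### 2.2 Source classes

Write $h=\sum_kh_k$ for the Hermite expansion by degree, and $h_{>k}$ for its tail. We use the standard isometry between the degree-$k$ functions of $X_S$ and the symmetric tensors $\operatorname{Sym}^kV_S$ (Janson, 1997, Chapter 4). Under this isometry,

$$e^{iv}=e^{-|v|^2/2}\sum_{k\ge0}\frac{(iv)^{\otimes k}}{\sqrt{k!}},\qquad v\in V_S. \tag{3}$$

Conditioning on jointly Gaussian variables acts in degree $k$ as the $k$th tensor power of an orthogonal projection. In particular, $T_S^*T_S$ acts as $A_S^{\otimes k}$.

Fix $\beta>0$ and put $\theta=\beta/(1+\beta)$. For $0\le t\le1$, define

$$|v|_{S,t}^2=\langle v,A_S^{(1+\beta)t-\beta}v\rangle,\qquad \|h\|_{S,t}=\big\|(T_S^*T_S)^{\{(1+\beta)t-\beta\}/2}h\big\|_2 .$$

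In each degree, the second norm is the tensor norm induced by the first. Both are nonincreasing in $t$. The values $t=0,\theta,1$ give the source norm, $\|h\|_2$, and $\|Th\|_2$, respectively. Hölder's inequality in an eigenbasis gives

$$\|h\|_{S,t}\le\|h\|_{S,0}^{1-t}\|h\|_{S,1}^t. \tag{4}$$

Our response classes are

$$\mathcal F_S=\big\{h\in L_2(P_{X_S}):\ \|h\|_{S,0}\le1,\ \ \|h_{>k}\|_2\le e^{-\sqrt k}\text{ for all }k\big\},\qquad \mathcal F=\bigcup_{|S|\le s}\mathcal F_S .$$

The first restriction is the source condition (14) of the SNS paper. The second makes the effective dimension polylogarithmic in $n$, which isolates the cost of inversion. If $s\le q$, then $\|A_S\|<1$, and the second restriction follows from the first up to a constant factor.

For a given design, $\mathcal P_S$ denotes the laws in (1) with $h_0\in\mathcal F_S$ and $|Y|\le1$. Put $\mathcal P=\bigcup_{|S|\le s}\mathcal P_S$.

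## 3 Stability Across Supports

The modulus of continuity of the sparse inverse problem is

$$\omega(\delta)=\sup\{\|h-h'\|_2:\ h,h'\in\mathcal F,\ \|T(h-h')\|_2\le\delta\}.$$

Within one class $\mathcal F_S$, inequality (4) gives the bound $2\delta^\theta$. Across two classes, the answer depends on how the two scales of norms compare on the shared treatments.

Let $|S|,|S'|\le s$ and $J=S\cap S'\ne\emptyset$. In the complexification $V_J^{\mathbb C}$, with the norms extended as Hermitian norms, define

$$\mathcal B_{R,t}=\{v\in V_J^{\mathbb C}:|v|_{R,t}<1\},\qquad R\in\{S,S'\},\quad 0\le t\le1 .$$

Both families of ellipsoids increase with $t$. They coincide with the unit ball at $t=\theta$ and with $\mathcal O=\{|Tv|<1\}$ at $t=1$.

A function is plurisubharmonic if it is upper semicontinuous and subharmonic on every complex line. Call such a function on $\mathcal O$ *admissible* if it is at most $t$ on $\mathcal B_{S,t}\cup\mathcal B_{S',t}$ for every $t$. These sets are open, so the upper semicontinuous regularization of the supremum of all admissible functions is admissible. Denote this largest admissible function by $w_{S,S'}$. It takes values in $[0,1]$. Define

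$$\gamma=\min_{S,S'}\ \inf\{w_{S,S'}(v):v\in\mathcal O,\ |v|>1\}. \tag{5}$$

**Theorem 1 (Optimal stability exponent).** *Suppose Assumption 1 holds and $\beta>0$.*

*(a) For $0<\delta\le1$, $\omega(\delta)\le C\delta^\gamma\log^C(e/\delta)$. The bound $\omega(\delta)=O(\delta^g)$ fails for every $g>\gamma$.*

*(b) $\theta^2\le\gamma<\theta$.*

The proof is in Appendix A. Thus every regular design loses a power of $\delta$, but the loss does not compound as $s$ grows. The use of extremal plurisubharmonic functions to describe interpolation between spaces of analytic functions goes back to Zakharyuta (1974).

**Why is $2s\le p-q$ needed?** The usual argument for uniqueness of sparse solutions applies (Donoho & Elad, 2003). If $s\le p-q<2s$, take $a\ne0$ with $Da\in\operatorname{col}(\Lambda)$ and $p-q+1$ nonzero entries. Split $a^TX=v-v'$ over two disjoint nonempty sets of size at most $s$. Then $Tv=Tv'$, so $T\sin v$ and $T\sin v'$ are proportional by (3). Suitable small multiples of these functions show that $\omega(0)>0$.

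## 4 Minimax Rates with Unknown Active Treatments

### 4.1 A constrained Hermite estimator

Let $\Sigma=\operatorname{Cov}(X)$ and $\widehat\Sigma=n^{-1}\sum_iX_iX_i^T$. For each $j$, fix disjoint sets $J_1,J_2$ of size $q$ that avoid $j$. The factor identity (Anderson & Rubin, 1956)

$$D_{jj}=\Sigma_{jj}-\Sigma_{jJ_2}\Sigma_{J_1J_2}^{-1}\Sigma_{J_1j} \tag{6}$$

defines a plug-in estimate $\widehat D$. Let $\widehat B$ span the eigenvectors for the $p-q$ smallest eigenvalues of $\widehat\Sigma-\widehat D$, normalized by $\widehat B^T\widehat\Sigma\widehat B=I$. For a covariance matrix $W$, define symmetric tensors $H_k^W(x)$ by

$$\exp(a^Tx-a^TWa/2)=\sum_k a^{\otimes k}\cdot H_k^W(x)/\sqrt{k!}.$$

Identify $V_S$ with $\mathbb R^S$. Put $K=\lceil\log^2n\rceil$ and $\widehat r_k=n^{-1}\sum_iY_iH_k^I(\widehat B^TX_i)$. Choose $(\widehat S,\widehat g_0,\dots,\widehat g_K)$ to minimize

$$\max_{k\le K}\big\|(\widehat B^T\widehat\Sigma)^{\otimes k}g_k-\widehat r_k\big\| \tag{7}$$

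over $|S|\le s$ and tensors $g_k\in\operatorname{Sym}^k\mathbb R^S$ whose source norms, computed from $(\widehat\Sigma,\widehat B)$, are at most 2. For each $S$, this is a convex program of polylogarithmic size. Return

$$\widehat h(x)=\sum_{k\le K}\widehat g_k\cdot H_k^{\widehat\Sigma}(x),$$

or zero if a required matrix inverse does not exist.

### 4.2 Statistical guarantee

For $h$ with minimal support $S_0$ of size $s$, the separation constant of the SNS paper is

$$\kappa(h)=\min\{\|h-E(h\mid X_M)\|_2:\ |M|\le s,\ M\ne S_0\}.$$

**Theorem 2 (Rates without restricted curvature).** *Suppose Assumption 1 holds, with $q,s,\beta$ known. There is a constant $C$ such that the following hold with probability tending to one, uniformly over $\mathcal P$.*

*(a) $\|\widehat h-h_0\|_2^2\le n^{-\gamma}\log^Cn\le n^{-\theta^2}\log^Cn$.*

*(b) If the minimal support $S_0$ has size $s$ and $\kappa(h_0)^2>n^{-\theta}\log^Cn$, then $\widehat S=S_0$ and $\|\widehat h-h_0\|_2^2\le n^{-\theta}\log^Cn$.*

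*(c) If (7) is restricted to a given set $S$ with $h_0\in\mathcal F_S$, the error bound in (b) holds without separation.*

Appendix B gives the proof.

### 4.3 Matching lower bounds

Call two sequences of laws *indistinguishable* if the total variation distance between their $n$-fold products tends to zero.

**Theorem 3 (Worst-case optimality).** *Fix $\beta,\varepsilon>0$ and dimensions $p,q,s$ as in Assumption 1. There are a nonempty open set of regular designs and distinct sets $S,S',S''$ of size $s$ with the following property. Each of these designs admits indistinguishable sequences of laws, with responses $h_n$ and $h_n'$, of each of three kinds for all large $n$.*

*(a) The laws lie in $\mathcal P_S$ and $\mathcal P_{S'}$, and $\|h_n-h_n'\|_2^2\ge n^{-\theta^2-\varepsilon}$.*

*(b) Both laws lie in $\mathcal P_{S'}$, and $\|h_n-h_n'\|_2^2\ge n^{-\theta-\varepsilon}$.*

*(c) The laws lie in $\mathcal P_{S'}$ and $\mathcal P_{S''}$, and $\kappa(h_n)^2,\kappa(h_n')^2\ge n^{-\theta-\varepsilon}$.*

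*The outcomes are binary. Each response depends on exactly $s$ treatments, and it converges uniformly to zero together with its derivatives of every fixed order.*

By (a), every estimator has squared error at least $n^{-\theta^2-\varepsilon}/4$, with probability at least $1/2-o(1)$, under one of two laws. This includes estimators that know the design and use all of (1). Parts (b) and (c) give the corresponding bounds for a known support and for support recovery. Theorems 2 and 3 also show that the infimum of $\gamma$ over designs is exactly $\theta^2$.

**A two-treatment mechanism.** Appendix C makes the following description precise. One combination of $X_1$ and $X_2$ is strongly instrumented, and another is weakly instrumented. A function of both treatments, of size about $\delta^\theta$, produces a moment of about the same size. A function of $X_1$ alone reproduces this moment to accuracy $\delta$, but has size about $(\delta^\theta)^\theta$. Each function satisfies the source condition for its own support.

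**Comparison with Sparse Neural SIV.** The table gives exponents of $1/n$ in the squared error. The first and last rows are minimax exponents in the worst case over designs.

| Setting | Exponent | $\beta=1/2$ | $\beta=1$ | $\beta=2$ | $\beta=4$ |
|---|---|---|---|---|---|
| Known support | $\theta$ | 1/3 | 1/2 | 2/3 | 4/5 |
| SNS bound at its best | $\nu/(\nu+2)$ | 1/5 | 1/3 | 1/2 | 1/2 |
| Unknown support | $\theta^2$ | 1/9 | 1/4 | 4/9 | 16/25 |

For $\beta>1+\sqrt2$, Theorem 2(a) improves on the SNS exponent uniformly over our model. For $\beta<1+\sqrt2$, that exponent cannot be attained uniformly on all designs. This does not contradict the SNS theorem: Appendix C.4 shows that the pair in Theorem 3(a) violates its curvature inequality.

The lower bound concerns responses that vary with $n$. For a fixed response with $s$ active treatments, Theorem 2(b) gives the exponent $\theta$. Gaps between pointwise and uniform behavior are familiar in model selection (Leeb & Pötscher, 2005). Here the gap is a power of $n$ and affects every estimator.

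## 5 Conclusion

In regular Gaussian synthetic-IV models, an unknown active set always lowers the stability exponent of the source classes. In the worst case, it changes the minimax exponent from $\theta$ to $\theta^2$. For an individual design, we have determined the stability exponent, but only an upper bound on the risk with bounded outcomes. The exact statistical exponent of each design, and the non-Gaussian case, are not settled here.

## A Proof of the Stability Theorem

We first bound $\gamma$. We then use the envelope to split linear functionals, deduce stability in each Hermite degree, and prove the converse.

### A.1 Bounds on the envelope

*Proof of Theorem 1(b).* For $R\in\{S,S'\}$ and $v\in V_R^{\mathbb C}$ with $|Tv|<1$, put

$$t_R(v)=\inf\{t\in[0,1]:|v|_{R,t}<1\}.$$

Let $a_i$ be the eigenvalues of $A_R$, and $v_i$ the coordinates in an orthonormal eigenbasis. The set

$$\Big\{(x,t):\ 0\le t\le1,\ \sum_ia_i^{(1+\beta)t-\beta}e^{2x_i}<1\Big\}$$

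is convex. Hence $t_R$ is a convex, coordinatewise nondecreasing function of $(\log|v_i|)_i$, and is plurisubharmonic. On $\mathcal O$, consider

$$\widetilde w=\theta\,(t_S+t_{S'}-\theta),\qquad t_-=\min\{t_S,t_{S'}\}.$$

If $|v|<1$, both $t_R(v)$ lie in $[0,\theta]$, so $\widetilde w\le\theta t_-\le t_-$. If $|v|\ge1$, both lie in $[\theta,1]$, so

$$\theta^2\le\widetilde w\le\theta(t_-+1-\theta)\le t_- .$$

Thus $\widetilde w$ is admissible, and $\gamma\ge\theta^2$.

For the other bound, let $\rho_j=|TX_j|/|X_j|>0$. Suppose $X_j$ were an eigenvector of $A_{\{j,l\}}$ for all $j\ne l$. Then $\operatorname{Cov}\{E(X\mid Z)\}=\operatorname{diag}(\rho_j^2)\Sigma$ would be invertible, although its rank is at most $p-q$. Choose $j,l$ for which the eigenvector property fails, and put

$$S=\{j,l\},\qquad S'=\{j\},\qquad \xi=X_j/|X_j|,\qquad r=\log(1/\rho_j)>0 .$$

Take $t=(\beta+1/2)/(1+\beta)$ and $\ell=-\log|\xi|_{S,t}$. Since $\xi$ is not an eigenvector, Jensen's inequality is strict and $\rho_j^2<\langle\xi,A_S^{1/2}\xi\rangle<\rho_j$. Therefore $r/2<\ell<r$.

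The function $\mu(x)=\max_{|z|=e^x}w_{S,S'}(z\xi)$ is finite and convex on $(-\infty,r)$ by the three-circles theorem, and hence continuous. Admissibility on $\mathcal B_{S',0}$ and $\mathcal B_{S,t}$ gives $\mu(-\beta r)\le0$ and $\mu(\ell)\le t$. Consequently,

$$\mu(0)\le\frac{t\beta r}{\beta r+\ell}<\frac{t\beta}{\beta+1/2}=\theta .$$

By continuity, $\mu(x)<\theta$ for some $x>0$, so $\gamma<\theta$. ∎

### A.2 Splitting a linear functional

Identify a linear functional $\phi$ on $\operatorname{Sym}^k\mathbb C^d$ with the homogeneous polynomial $\phi(v)=\phi(v^{\otimes k})$. If $\mathcal B$ is the unit ball of a Hermitian norm and $\|\cdot\|_*$ is the dual tensor norm, then

$$\int_{\mathcal B}|\phi|^2=\operatorname{vol}(\mathcal B)\binom{k+d}{d}^{-1}\|\phi\|_*^2. \tag{8}$$

Indeed, the monomials $v^\alpha$ in orthonormal coordinates are orthogonal for both sides. They have squared dual norm $\alpha!/k!$ and mean square $d!\,\alpha!/(k+d)!$ on $\mathcal B$.

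We use the following consequence of Hörmander (1990, Theorem 4.4.2). Let $\mathcal O\subset\mathbb C^d$ be bounded, open and convex, and let $\Phi$ be plurisubharmonic on it. If $g$ is a $\bar\partial$-closed $(0,1)$-form with $\int|g|^2e^{-\Phi}<\infty$, then $\bar\partial\zeta=g$ has a solution satisfying

$$\int_{\mathcal O}|\zeta|^2e^{-\Phi}\le C_{\mathcal O}\int_{\mathcal O}|g|^2e^{-\Phi}.$$

The constant does not depend on $\Phi$.

**Lemma 1 (One splitting for both supports).** *Let $J=S\cap S'\neq\emptyset$, $k\ge1$, and $0<\delta\le1$. Suppose $|\phi(f)|\le\|f\|_2$ on $\operatorname{Sym}^kV_J^{\mathbb C}$. There is a linear functional $\psi$ on this space such that, for both $R=S$ and $R=S'$,*

$$|(\phi-\psi)(f)|\le Ck^C\delta^{\gamma-t}\|f\|_{R,t}\qquad(0\le t\le\theta),$$

$$|\psi(f)|\le Ck^C\delta^{\gamma-t}\|f\|_{R,t}\qquad(\theta\le t\le1).$$

*Proof.* Write $w=w_{S,S'}$. Choose a smooth cutoff $0\le\chi\le1$ that equals one on $\{|v|\le1\}$, vanishes on $\{|v|\ge1+1/k\}$, and satisfies $|\bar\partial\chi|\le Ck$. Since $|\phi(v)|\le|v|^k$, we have $|\phi|\le e$ on the support of $\chi$. By (5), $w\ge\gamma$ at every point of $\mathcal O$ where $\bar\partial\chi\ne0$.

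Apply Hörmander's estimate with $\Phi=2w\log(1/\delta)$. It gives a solution of $\bar\partial\zeta=\phi\,\bar\partial\chi$ with

$$\int_{\mathcal O}|\zeta|^2\delta^{2w}\le Ck^2\delta^{2\gamma}.$$

Since $w\le t$ on $\mathcal B_{R,t}$, it follows that $\|\zeta\|_{L_2(\mathcal B_{R,t})}\le Ck\delta^{\gamma-t}$.

The function $\Psi=\chi\phi-\zeta$ is holomorphic on $\mathcal O$. For $t\le\theta$, we have $\phi-\Psi=\zeta$ on $\mathcal B_{R,t}$. For $t\ge\theta>\gamma$, the bound $|\chi\phi|\le e$ gives $\|\Psi\|_{L_2(\mathcal B_{R,t})}\le Ck\delta^{\gamma-t}$.

Let $\psi$ be the degree-$k$ Taylor term of $\Psi$. Extracting this term is an orthogonal projection on the holomorphic functions in each $L_2(\mathcal B_{R,t})$, so the bounds pass to $\phi-\psi$ and $\psi$. The volumes of the ellipsoids are bounded below, and (8) completes the proof. ∎

### A.3 Stability in each degree

**Proposition 1.** *Let $|S|,|S'|\le s$, $J=S\cap S'$, and $0<\delta\le1$. Suppose $h\in\operatorname{Sym}^kV_S$ and $h'\in\operatorname{Sym}^kV_{S'}$ satisfy $\|h\|_{S,0}\le1$, $\|h'\|_{S',0}\le1$, and $\|T(h-h')\|_2\le\delta$. Then*

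$$\|h-E(h\mid X_J)\|_2\le Ck\,\delta^\theta,\qquad \|h-h'\|_2\le C(k+1)^C\delta^\gamma .$$

*Proof.* The case $k=0$ is immediate, so let $k\ge1$. We first show that $h$ depends little on the treatments outside $J$. Let $\Gamma:V_{S\cup S'}\to\mathbb R^{S\setminus J}$ extract their coefficients. It vanishes on $V_{S'}$, so

$$g:=(\Gamma\otimes\mathrm{Id}^{\otimes(k-1)})h=(\Gamma\otimes\mathrm{Id}^{\otimes(k-1)})(h-h').$$

Give the first factor of $g$ the Euclidean norm. The first expression yields $\|g\|_{S,0}\le C$. By (2) and $2s\le p-q$, we have $\|\Gamma v\|\le C|Tv|$ on $V_{S\cup S'}$. The second expression therefore yields $\|g\|_{S,1}\le C\delta$. Hölder's inequality, as in (4), gives $\|g\|_{S,t}\le C\delta^t$.

Any linear map $M$ on $V_S$ that vanishes on $V_J$ factors through $\Gamma$. Hence

$$\|(M\otimes\mathrm{Id}^{\otimes(k-1)})h\|_{S,t}\le C\|M\|\,\delta^t. \tag{9}$$

Let $\pi_t:V_S\to V_J$ be the orthogonal projection for $|\cdot|_{S,t}$, and put $f_t=\pi_t^{\otimes k}h$. The map $\pi_t$ is smooth in $t$ and contracts $|\cdot|_{S,t}$. Both $\mathrm{Id}-\pi_t$ and the derivative $\dot\pi_t$ vanish on $V_J$. Telescope $\mathrm{Id}-\pi_t^{\otimes k}$, and differentiate $\pi_t^{\otimes k}$ by the product rule. Each calculation gives $k$ terms, to which (9) applies because $h$ is symmetric. Thus

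$$\|h-f_t\|_{S,t}+\|\dot f_t\|_{S,t}\le Ck\,\delta^t. \tag{10}$$

Since $f_\theta=E(h\mid X_J)$, the first claim follows. Define $f_t'$ from $h'$ in the same way. If $J=\emptyset$, then $f_\theta=f'_\theta=0$, and the second claim follows too.

Otherwise, take $\phi$ and $\psi$ as in Lemma 1. We have the identity

$$\phi(f_\theta)-\psi(f_1)=(\phi-\psi)(f_0)+\int_0^\theta(\phi-\psi)(\dot f_t)\,dt-\int_\theta^1\psi(\dot f_t)\,dt .$$

By Lemma 1, (10), and $\|f_0\|_{S,0}\le1$, the right side has absolute value at most $Ck^C\delta^\gamma$. The same bound holds for $f'_t$, with the same $\psi$.

At $t=1$, both projections are restrictions of the orthogonal projection $V_{S\cup S'}\to V_J$ for the norm $|Tv|$. Therefore $\|T(f_1-f_1')\|_2\le\delta$, and Lemma 1 gives $|\psi(f_1-f_1')|\le Ck^C\delta^\gamma$. Combining the three bounds and taking the supremum over $\phi$ yields $\|f_\theta-f_\theta'\|_2\le Ck^C\delta^\gamma$. Adding (10) at $t=\theta$ for $h$ and $h'$ proves the second claim. ∎

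### A.4 Optimality of the exponent

*Proof of Theorem 1(a).* For the upper bound, apply Proposition 1 in each degree $k\le\lceil\log^2(e/\delta)\rceil$. The two remaining tails contribute at most $2\delta$.

For the converse, suppose $\omega(\delta)\le C\delta^g$ for some $g\in(\gamma,1]$. By (5), there are $S,S'$ and $v\in\mathcal O$ with $|v|>1$ and $w(v)<g$, where $w=w_{S,S'}$. For $k\ge1$, let $\phi$ be the unit functional on $\operatorname{Sym}^kV_{S\cup S'}^{\mathbb C}$ with $\phi(v)=|v|^k$.

A real function of degree $k$ with source norm at most one belongs to $\mathcal F$ after multiplication by $e^{-\sqrt k}$. Treat real and imaginary parts separately, and put $C_k=Ce^{\sqrt k}$. For all $h\in\operatorname{Sym}^kV_S^{\mathbb C}$ and $h'\in\operatorname{Sym}^kV_{S'}^{\mathbb C}$, we obtain

$$|\phi(h-h')|\le C_k\delta^g\max\{\|h\|_{S,0},\ \|h'\|_{S',0},\ \|T(h-h')\|_2/\delta\}.$$

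Take $\delta=e^{-j}$ for $j\ge1$. Extend the functional $(h,h',h-h')\mapsto\phi(h-h')$ to the product of the three normed spaces by the Hahn–Banach theorem. Its third component $\psi_j$ satisfies, in the dual norms on $\operatorname{Sym}^kV_R^{\mathbb C}$,

$$\|\phi-\psi_j\|_{R,0}^*\le C_ke^{-jg},\qquad\|\psi_j\|_{R,1}^*\le C_ke^{j(1-g)},\qquad R=S,S'.$$

The dual norms also satisfy (4). Hence $F_j=\psi_{j+1}-\psi_j$ obeys $\|F_j\|^*_{R,t}\le4C_ke^{j(t-g)}$. Unless $F_j$ vanishes on $\mathcal O$, the function $g+j^{-1}\log\{|F_j|/(4C_k)\}$ is therefore admissible. In either case,

$$|F_j(v)|\le4C_ke^{-j\{g-w(v)\}}.$$

Since $\psi_j(v)\to\phi(v)$ and $|Tv|<1$, we conclude that

$$|v|^k\le|\psi_1(v)|+\sum_{j\ge1}|F_j(v)|\le C'e^{\sqrt k},$$

with $C'$ independent of $k$. This contradicts $|v|>1$. ∎

## B Proof of the Estimation Theorem

We show that estimating the design costs only logarithmic factors, and then apply Proposition 1. Put $\eta_n=n^{-1/2}\log n$.

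**The design.** Formula (6) is smooth near $\Sigma$, because $\Sigma_{J_1J_2}=\Lambda_{J_1}\Lambda_{J_2}^T$ is invertible. The zero eigenvalue of $\Sigma-D$ has multiplicity $p-q$ and is isolated. Thus, with probability tending to one, there is a basis $B$ of $\operatorname{col}(\Lambda)^\perp$ such that

$$B^T\Sigma B=I,\qquad\|\widehat B-B\|+\|\widehat\Sigma-\Sigma\|\le\eta_n .$$

The bounds below are uniform over the choice of $B$. The quadratic forms $|\cdot|^2_{S,0}$ depend smoothly on $(\Sigma,B)$. In degrees at most $K$, the estimated and true source norms therefore differ by a factor of at most $(1+C\eta_n)^K\le2$. If $h_0\in\mathcal F_S$, its tensors $h_{0,k}$ are feasible in (7). Moreover, $\|\widehat g_k\|_{\widehat S,0}\le4$.

**The moments.** Let $\mathcal H_K\subset L_2(P_X)$ be the polynomials of degree at most $K$. By the Hermite recurrences, differentiation and multiplication by a coordinate have norm $O(\sqrt K)$ on this space. Hence $x_i\partial_j$ and $\partial_i\partial_j$, which preserve $\mathcal H_K$, have norm $O(K)$. Exponentiating shows that each of the following maps is within $CK\eta_n$ of the identity on $\mathcal H_K$:

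- the substitution $\varphi(x)\mapsto\varphi(Nx)$, where $N=I+\Sigma B(\widehat B-B)^T$, so that $B^TN=\widehat B^T$;
- the map $\exp\{-\tfrac12\nabla^T(\widehat\Sigma-\Sigma)\nabla\}$, which sends $H_k^\Sigma$ to $H_k^{\widehat\Sigma}$.

Let $\Delta_n$ be the supremum of $|n^{-1}\sum_iY_i\varphi(X_i)-E\{Y\varphi(X)\}|$ over the unit ball of $\mathcal H_K$. Expanding in an orthonormal basis and using $|Y|\le1$ gives $E\Delta_n^2\le(K+1)^p/n$. Hence $\Delta_n\le(K+1)^{p/2}\eta_n$ with probability at least $1-\log^{-2}n$, uniformly over $\mathcal P$.

The moment equation gives

$$r_k:=E\{YH_k^I(B^TX)\}=(B^T\Sigma)^{\otimes k}h_{0,k}.$$

For a unit symmetric tensor $a$, the polynomial $\varphi(x)=a\cdot H_k^I(B^Tx)$ has norm one, and $a\cdot\widehat r_k$ is the sample mean of $Y\varphi(NX)$. The substitution bound gives $\|\widehat r_k-r_k\|\le2\Delta_n+CK\eta_n$.

**The fit.** The map $B^T\Sigma$ represents the contraction $T$ on linear functions. Replacing its $k$th tensor power by that of $\widehat B^T\widehat\Sigma$ thus changes the image of any feasible tensor by at most $CK\eta_n$. Minimality in (7) now gives

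$$\max_{k\le K}\|T(\widehat g_k-h_{0,k})\|_2\le\delta_n:=n^{-1/2}\log^Cn .$$

Apply Proposition 1 to $h_{0,k}/4$ and $\widehat g_k/4$, and sum over $k\le K$. The tail of $h_0$ is at most $1/n$. Replacing $H_k^\Sigma$ by $H_k^{\widehat\Sigma}$ changes the estimate by at most $CK^2\eta_n$. This proves (a).

When $h_0\in\mathcal F_{\widehat S}$, use (4) in place of Proposition 1 to obtain the exponent $\theta$. This proves (c).

In case (b), the set $S$ must equal $S_0$. The first bound of Proposition 1 gives

$$\|h_0-E(h_0\mid X_{\widehat S})\|_2\le\|h_0-E(h_0\mid X_{S_0\cap\widehat S})\|_2\le CK^2\delta_n^\theta+1/n .$$

The separation condition forces $\widehat S=S_0$, and the argument for (c) applies. ∎

## C Proof of the Lower Bounds

The proof has two ingredients. We first realize any small bounded response by a law that reveals only $Th$. We then construct responses that are far apart while their images under $T$ are close.

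### C.1 Realizing a response in the structural model

Reduction to a regression on the instrument is standard in NPIV lower bounds (Chen & Reiss, 2011). Here the disturbance must also have mean zero given all of $\epsilon$, and the outcome must be bounded. We obtain both properties by duality. The level-set step is the easy direction of Cheeger's inequality (Lawler & Sokal, 1988).

**Lemma 2 (Bounded realization).** *For each regular design there is $c_0\in(0,1/2]$ with the following property. Whenever $\|h\|_\infty\le c_0$, some law in (1) has $h_0=h$, $Y\in\{-1,1\}$, and $E(Y\mid X)=Th$.*

*Proof.* The operator $a\mapsto E\{E(a\mid\epsilon)\mid X\}$ acts on $L_2(P_X)$ by tensor powers of its restriction to linear functions. That restriction has eigenvalue one exactly on the span of $Z$. Its other eigenvalues are at most some $\rho<1$. Hence, for $a\in L_2(P_X)$,

$$E\operatorname{Var}(a\mid\epsilon)\ge(1-\rho)\,E\operatorname{Var}(a\mid Z).$$

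Let $X'$ be a conditionally independent copy of $X$ given $\epsilon$, and $X''$ one given $Z$. For bounded $a$, apply the last inequality to $\mathbf 1\{a>x\}$ and integrate over $x$. This gives

$$E|a(X)-a(X')|\ge(1-\rho)E|a(X)-a(X'')|\ge(1-\rho)E|a-Ta| .$$

For any bounded function $b$, the left side is at most $2E|a(X)-b(\epsilon)|$. Put $g=Th-h$. Since $E(g\mid Z)=0$,

$$|E(ga)|=|E\{g(a-Ta)\}|\le\frac{4\|h\|_\infty}{1-\rho}\,E|a(X)-b(\epsilon)| .$$

Thus $a(X)-b(\epsilon)\mapsto E(ga)$ is a well-defined bounded functional on a subspace of $L_1(P_{U,\epsilon})$. By the Hahn–Banach theorem, it is represented by a function $u(U,\epsilon)$ with $\|u\|_\infty\le4\|h\|_\infty/(1-\rho)$. Taking $b=0$ gives $E(u\mid X)=g$, and taking $a=0$ gives $E(u\mid\epsilon)=0$.

For small $c_0$, we have $|h+u|\le1$. Draw $Y\in\{-1,1\}$ with conditional mean $h+u$ given $(U,\epsilon)$. This law has the required properties. ∎

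For two laws from Lemma 2, the chi-squared divergence is

$$E\frac{(Th-Th')^2}{1-(Th')^2}\le\tfrac43\|T(h-h')\|_2^2 .$$

They are therefore indistinguishable whenever $\|T(h_n-h_n')\|_2=o(n^{-1/2})$.

### C.2 An open set of designs

Choose $0<\eta<1/4$ with $4\eta/\beta<\varepsilon$, and put

$$S=\{1,\dots,s\},\qquad S'=\{1\}\cup\{3,\dots,s+1\},\qquad S''=\{1\}\cup\{4,\dots,s+2\}.$$

Let $G$ be a unit eigenvector of $A_S$ for its smallest eigenvalue $b^2$. Decompose

$$\xi=X_1/|X_1|=\xi_0+\sigma G,\qquad \xi_0\perp G .$$

We require this eigenvalue to be simple, $\sigma>0$, and

$$|\xi_0|_{S,0}^2-|\xi_0|^2<\eta\sigma^2,\qquad|\xi|_{R,0}^2-1<(\beta+\eta)\sigma^2\quad(R=S',S''), \tag{11}$$

$$0<b^2<\eta,\qquad\log(2e/\sqrt\eta)<\eta\,\theta\log(1/b). \tag{12}$$

To satisfy these conditions, start with $D=I$. Give the first column of $\Lambda$ the entries $\sin\vartheta,\cos\vartheta,\lambda$ in rows $1,2,p$, and zeros elsewhere. Let the other $q-1$ columns be the coordinate vectors for rows $p-q+1,\dots,p-1$. Since $p-q\ge s+2$, the treatments $X_3,\dots,X_{s+2}$ are functions of $Z$ and are independent of $(X_1,X_2)$. The combination $\cos\vartheta\,X_1-\sin\vartheta\,X_2$ is also a function of $Z$.

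Using $\operatorname{Cov}\{E(X\mid Z)\}=I-\Lambda(\Lambda^T\Lambda)^{-1}\Lambda^T$, we find

$$G=\frac{\sin\vartheta\,X_1+\cos\vartheta\,X_2}{\sqrt2},\qquad b^2=\frac{\lambda^2}{2(1+\lambda^2)},\qquad\sigma^2=\frac{2\sin^2\vartheta}{1+\sin^2\vartheta}.$$

The map $A_S$ is the identity on $G^\perp$, so the first condition in (11) holds. For $R=S',S''$, the vector $\xi$ is an eigenvector of $A_R$ with eigenvalue $1-\sigma^2+b^2\sigma^2$. Thus $|\xi|^2_{R,0}\le(1-\sigma^2)^{-\beta}$, and the second condition holds for small $\vartheta>0$. Taking $\lambda>0$ small gives (12).

All these requirements persist in a neighborhood of this design. Regular designs are open and dense, so that neighborhood contains a nonempty open set of them. Fix any design in this set.

### C.3 The indistinguishable responses

Let $L\to\infty$, and set

$$\tau=\sqrt{2L},\qquad v=\tau\xi/\sigma=v_0+\tau G,\qquad c=e^{-(\beta+4\eta)L},\qquad m=\Big\lfloor\frac{L}{\theta\log(1/b)}\Big\rfloor ,$$

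where $v_0=\tau\xi_0/\sigma$. By the choice of $m$ and (12),

$$b^{m+1}\le e^{-L/\theta}\le b^m,\qquad(2e/\sqrt\eta)^m\le e^{\eta L}. \tag{13}$$

For real $y\in V_R$, formula (3) gives

$$\|e^{iy}\|_{R,t}=\exp\{(|y|_{R,t}^2-|y|^2)/2\}. \tag{14}$$

**Matching Hermite coefficients.** We replace $e^{i\tau G}$ by a sum of low-frequency waves. This is a form of moment matching, a standard device in lower bounds (Lepski et al., 1999).

Take the nodes $x_l=l\Delta$, $0\le l\le m$, with $\Delta=\sqrt\eta\,b^\beta\tau/m$. Let $p_l$ be their Lagrange basis polynomials, and define

$$F=\sum_{l=0}^ma_le^{ix_lG},\qquad a_l=e^{-L+x_l^2/2}\,p_l(\tau).$$

We have $\sum_lp_l(\tau)x_l^j=\tau^j$ for $j\le m$. By (3), $F$ and $e^{i\tau G}$ therefore have the same Hermite components through degree $m$. All nodes lie in $[0,\tau]$, so (13) gives

$$\sum_l|p_l(\tau)|\le\sum_l\frac{(\tau/\Delta)^m}{l!\,(m-l)!}\le\Big(\frac{2e}{\sqrt\eta\,b^\beta}\Big)^m\le e^{(1+\beta+\eta)L}.$$

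Also $b^{-2\beta}x_l^2/2\le\eta L$. Hence (14) yields

$$\max\Big\{\|F\|_{S,0},\ \sum_l|a_l|\Big\}\le e^{(\beta+2\eta)L}. \tag{15}$$

Define the two responses

$$f=c\operatorname{Re}(e^{iv_0}F),\qquad f'=c\operatorname{Re}(e^{iv_0}e^{i\tau G})=c\cos v .$$

The first is a function of $X_S$, and the second is a function of $X_1$.

**Membership in the source classes.** Since $G$ is an eigenvector of $A_S$ and $v_0\perp G$, each norm $\|\cdot\|_{S,t}$ factors over a product of $e^{iv_0}$ with a function of $G$. Taking real parts does not increase these norms. By (11), (14), and (15),

$$\|f\|_{S,0}\le c\,e^{(\beta+3\eta)L}\to0,\qquad\|f'\|_{S',0}\le c\,e^{(\beta+\eta)L}\to0 .$$

Both functions have the form $\operatorname{Re}\sum_lc_le^{iy_l}$, with $\sum_l|c_l|\le e^{-\eta L}$ and $|y_l|^2\le CL$. They and their derivatives of each fixed order thus tend uniformly to zero. By (3), $\|(e^{iy})_{>k}\|_2^2$ is a Poisson tail probability, bounded by $\min\{1,e^{2|y|^2-k}\}$. For either function $h$, it follows that

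$$\sup_ke^{\sqrt k}\|h_{>k}\|_2\le e^{-\eta L+O(\sqrt L)}\to0 .$$

So $f\in\mathcal F_S$ and $f'\in\mathcal F_{S'}$ for large $L$, and Lemma 2 applies to both.

**The moments are close.** Only degrees above $m$ contribute to $F-e^{i\tau G}$. By (12) and (13),

$$\|T(e^{i\tau G})_{>m}\|_2^2=e^{-2L}\sum_{j>m}\frac{(b\tau)^{2j}}{j!}\le e^{-2L}\Big(\frac{b^2}{\eta}\Big)^{m+1}e^{2\eta L}\le\eta^{-1}e^{-2(1+1/\theta-2\eta)L}.$$

By (13) and (15),

$$\|TF_{>m}\|_2\le b^{(1+\beta)(m+1)}\|F\|_{S,0}\le e^{-(1+1/\theta-2\eta)L}.$$

Now use $\|Te^{iv_0}\|_2\le1$ and the identity $\beta+1+1/\theta=\beta/\theta^2$ to obtain

$$\|T(f-f')\|_2\le(1+\eta^{-1/2})\,e^{-(\beta/\theta^2+2\eta)L}. \tag{16}$$

**The responses are far apart.** The low and high degrees of $F$ satisfy

$$\|F-F_{>m}\|_2^2=e^{-2L}\sum_{j\le m}\frac{\tau^{2j}}{j!}\le e^{-2L}\eta^{-m}e^{2\eta L}\le e^{-2(1-2\eta)L},$$

$$\|F_{>m}\|_2\le b^{\beta(m+1)}\|F\|_{S,0}\le e^{-(1-2\eta)L}.$$

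Since $E\cos^2v\ge1/2$, we have, for large $L$,

$$\|f\|_2=o(c),\qquad\|f-f'\|_2\ge c/2. \tag{17}$$

*Proof of Theorem 3(a).* Take $L=\theta^2\log n/(2\beta)$. The bound in (16) is then $o(n^{-1/2})$, while

$$c^2=n^{-\theta^2(1+4\eta/\beta)},\qquad c^2/n^{-\theta^2-\varepsilon}\to\infty .$$

To make the supports exact, set

$$h_n=f+\zeta_n\sum_{j\in S}\sin X_j,\qquad h_n'=f'+\zeta_n\sum_{j\in S'}\sin X_j,\qquad 0<\zeta_n<1/n .$$

Each relevant partial derivative vanishes identically for at most one value of $\zeta_n$. Choose $\zeta_n$ outside these finitely many values. The additions are $O(1/n)$ in every norm used above, so Lemma 2 completes the proof. ∎

*Proof of Theorem 3(b) and (c).* Now take $L=\log n/\{2(1+\beta)\}$, so that $c^2=n^{-\theta(1+4\eta/\beta)}$. For $R=S',S''$, put

$$g_R=c\cos\Big(v+\sum_{j\in R}X_j\Big).$$

We have $|\xi|^2-|T\xi|^2\ge(1-b^2)\sigma^2$. Together with (11), (12), and (14), this gives

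$$\|g_R\|_{R,0}\le c\,e^{(\beta+\eta)L+O(\sqrt L)}\to0,\qquad\|Tg_R\|_2\le c\,e^{-(1-\eta)L+O(\sqrt L)}=o(n^{-1/2}).$$

The tail and derivative bounds hold as before. The responses $\pm g_{S'}$ prove (b).

For (c), any set $M\ne R$ of size at most $s$ omits a treatment in $R$. That treatment has coefficient at least one inside the cosine. Given $X_M$, the argument is therefore normal with variance $\varsigma^2$ bounded below independently of $n$. For a normal variable $W$ of mean $\mu$ and variance $\varsigma^2$,

$$\operatorname{Var}(\cos W)=\tfrac12(1-e^{-\varsigma^2})(1-e^{-\varsigma^2}\cos2\mu)\ge\tfrac12(1-e^{-\varsigma^2})^2 .$$

Thus $\kappa(g_R)\ge c/C$, and the pair $g_{S'},g_{S''}$ proves (c). ∎

### C.4 Failure of restricted curvature

Let $Q_\alpha(h)=\|T(h-h_0)\|_2^2+\alpha\|h\|_2^2$, and let $h_{\alpha,0}$ minimize it on the true support. Assumption 8 of the SNS paper requires constants $c_1>0$ and $C_1$, independent of $n$, such that every $s$-sparse network $h$ satisfies

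$$Q_\alpha(h)-Q_\alpha(h_{\alpha,0})\ge c_1\alpha\|h-h_{\alpha,0}\|_2^2-C_1\alpha^{1+\nu}. \tag{18}$$

Suppose $\beta<1+\sqrt2$, which is equivalent to $\theta^2<\nu/(\nu+2)$. Choose $\varepsilon$ smaller than the difference. Use the pair from Theorem 3(a), with $h_0=h_n'$ and $h=h_n$, and take the balancing value $\alpha=n^{-1/(\nu+2)}$.

Then $\alpha^\nu=o(c^2)$ and $n^{-1}=o(\alpha c^2)$. By (16) and (17), the left side of (18) is at most $Q_\alpha(h_n)=o(\alpha c^2)$. The Tikhonov bias satisfies $\|h_{\alpha,0}-h_0\|_2^2\le\alpha^\nu$ (Anonymous, 2027, Appendix C). The right side of (18) is therefore at least $c_1\alpha c^2/8$ for large $n$.

Hence (18) eventually fails, for every choice of constants, at $h_n$ and at any network within $n^{-1/2}$ of it in $L_2$.
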